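# How Slowly Can the Threshold Grow in $i^*$-Adaptation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $i^*$-adaptation rule of Campos-Náñez and Patek discards any regenerative cycle longer than a threshold, and its convergence proof raises the threshold by one after each discarded cycle. We determine how much growth is necessary. Let $u_n$ be the threshold after $n$ discarded cycles. Suppose that $u_n$ is nondecreasing and unbounded, and that the stepsizes $\gamma_m$ are nonincreasing, square summable and not summable. We prove that the average reward converges and its gradient vanishes almost surely, for every model satisfying the original structural assumptions, if and only if $u_n/\log(\gamma_0+\cdots+\gamma_{n-1})\to\infty$. For stepsizes $a/(b+m)$ and cycle lengths with exponential tail rate $\kappa$, the critical schedule is $(\log\log n)/(2\kappa)$. Below the critical constant, the average reward of one explicit smooth model oscillates between its minimum and its maximum, however $i^*$ is chosen. A second example, of any prescribed finite smoothness, shows that assuming bounded iterates does not lower the constant.

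## 1 Introduction

The batch algorithm of Marbach and Tsitsiklis [9] tunes a Markov chain using gradient estimates collected between visits to a state $i^*$. Because these visits can become rare, Campos-Náñez and Patek [5] abandon a cycle when its length exceeds a threshold $\tau$, and then move $i^*$. They observe that a fixed threshold leaves a bias, so the analysis turns on whether $\tau$ increases quickly enough. They prove that the rule $\tau\leftarrow\tau+1$ suffices for stepsizes $a/(b+m)$. In this paper we show that two logarithms can be applied to this growth rate, and we give a matching lower bound.

Formally, a *model* consists of a finite state space, transition probabilities $p_{ij}(\theta)$ and rewards $g_i(\theta)$, where $\theta\in\mathbb R^K$. The hypotheses of [5] are the following.

**Assumption 1** *Every matrix in the closure of $\{[p_{ij}(\theta)]:\theta\in\mathbb R^K\}$ is irreducible and aperiodic.*

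**Assumption 2** *All $p_{ij}$ and $g_i$ are twice differentiable, and they are bounded together with their first two derivatives.*

**Assumption 3** *We have $\nabla p_{ij}=p_{ij}L_{ij}$ with $L_{ij}$ bounded.*

**Assumption 4** *The probabilities $p_{ij}(\theta)$, $i\ne j$, are bounded away from one.*

The objective is the average reward $\lambda(\theta)$. We say that a run *converges* if $\lambda(\theta_m)$ has a limit and $\nabla\lambda(\theta_m)\to0$. Our positive results use Assumptions 1–3, while our counterexamples satisfy all four.

Section 2 reviews earlier work and states the algorithm. Section 3 introduces a chain on which discarding long cycles always pushes the parameter in the same direction. Section 4 states the main results and derives the growth criterion from two propositions, and Section 5 discusses their scope. The remaining proofs are in the appendices.

## 2 Background

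### 2.1 Literature Review

The need for growing simulation lengths in stochastic approximation is studied by L'Ecuyer and Glynn [8], and sampling rates are studied by Pasupathy et al. [11]. For gradient methods with errors, convergence without bounded iterates is proved in [4, 7] under conditions that make the stepsize-weighted bias summable. Descent inequalities involving only the square of the bias are also standard [1]. We combine that idea with the Lyapunov arguments of [9].

When the iterates are bounded and the objective is sufficiently smooth, Sard's theorem makes any vanishing bias harmless; see Benaïm [3] and Tadić and Doucet [15]. With less smoothness, a function can vary along an arc of critical points [10, 16], and a gradient flow can have noncritical chain recurrent points [6]. Nonconvergent bounded subgradient sequences for nonsmooth objectives are constructed in [12]. Our second example starts from a function of the kind in [10, 16].

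These results do not yield a lower bound for $i^*$-adaptation, because its errors cannot be chosen freely. They must be generated by one fixed finite chain, and they might cancel as $i^*$ changes. We know of no earlier lower bound on the growth of an unbounded threshold.

### 2.2 The Batch Algorithm with a Threshold Schedule

Let $X_0=i,X_1,\dots,X_T=i$ be a regenerative cycle under $\theta$, and put $Z_k=\sum_{n=1}^kL_{X_{n-1}X_n}(\theta)$. Given an estimate $\tilde\lambda$ of the average reward, the update direction of [9] for $r=(\theta,\tilde\lambda)$ can be written as
$$
Y=\Big(\sum_{k<T}\big[(g_{X_k}-\tilde\lambda)Z_k+\nabla g_{X_k}\big],\ \ \eta\sum_{k<T}(g_{X_k}-\tilde\lambda)\Big),
$$
where $\eta>0$. Write $d=\lambda(\theta)-\tilde\lambda$ and $G=E\sum_{k<T}Z_k$. We use three facts from [5, 9], valid under Assumptions 1–3. First, $\lambda$ is bounded and has bounded first and second derivatives. Second,
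$$
E[Y]=\big(E[T]\nabla\lambda+Gd,\ \ \eta E[T]d\big). \tag{1}
$$
Third, the *tail exponent*
$$
\liminf_{k\to\infty}\ -\frac1k\log\sup_{\theta,i}P_{\theta,i}(T>k)
$$
is positive. In particular, every moment of $T$ is uniformly bounded. Summing the identity $\nabla P(T>k)=E[Z_k;T>k]$ over $k$ also gives $G=\nabla E[T]$.

Throughout, the stepsizes are positive, with $\sum\gamma_m=\infty$ and $\sum\gamma_m^2<\infty$. A *schedule* is a nondecreasing, unbounded sequence of positive integers $u_0,u_1,\dots$.

**Algorithm 1** *Start from $r_0$, with $N_0=0$. At iteration $m$, choose a state $i_m^*$ by any rule based on the past, and set $\tau_m=u_{N_m}$. Simulate a cycle from $i_m^*$ under $\theta_m$ for at most $\tau_m$ transitions. Let $T_m$ be the length of the complete cycle.*

*(a) **(Broken Cycle)** If $T_m>\tau_m$, set $r_{m+1}=r_m$ and $N_{m+1}=N_m+1$.*

*(b) **(Normal Cycle)** Otherwise, set $r_{m+1}=r_m+\gamma_mY_m$ and $N_{m+1}=N_m$.*

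In [5], $u_n=\tau_0+n$ and $i_m^*$ is the last state simulated. We write $\mathcal F_m$ for the history up to and including the choice of $i_m^*$, and $p_m=P(T_m>\tau_m\mid\mathcal F_m)$.

## 3 The Effect of Discarding Lengthy Cycles

Fix $\kappa>0$ and let $\rho=e^{-\kappa}$. Arrange $5M+2$ states on a directed ring. From state $j$, the chain stays put with probability $\rho_j$ and otherwise moves to the next state. The reward at $j$ is $h_j$.

Two *slow* states have $\rho_j=\rho$ and $h_j=0$. The other states are *fast*, and form $M$ identical blocks of five consecutive states. Their data depend on an angle $\varphi$ through
$$
\rho_j=\frac{\rho-\sigma_j}{1-\sigma_j},\qquad h_j=\Big(1-\frac{\rho_j}{\rho}\Big)H_j,
$$
with the following values in each block.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $4\sigma_j/\rho$ | $2+\sin\varphi$ | $2$ | $2-\cos\varphi$ | $2$ | $2/[(2+\sin\varphi)(2-\cos\varphi)]$ |
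| $H_j$ | $-\cos\varphi$ | $\cos\varphi$ | $-\sin\varphi$ | $\sin\varphi$ | $0$ |

The fast holding probabilities lie in a compact subset of $(0,\rho)$, and Assumptions 1–4 hold. The stationary weights are proportional to $1/(1-\rho_j)$. Since $h_j/(1-\rho_j)=H_j\sigma_j/\rho$ sums to zero over each block, the average reward is zero for every $\varphi$.

Let primes and the scores $Z_k$ refer to differentiation in $\varphi$, and put $U=\sum_{k<T}(h_{X_k}Z_k+h'_{X_k})$. For a starting state $i$ and a threshold $\tau$, define $p=P(T>\tau)$ and
$$
\begin{aligned}
\bar T&=E[T;\,T\le\tau], & \bar G&=E\Big[\sum_{k<T}Z_k;\,T\le\tau\Big],\\
B&=E[U;\,T\le\tau], & B^\circ&=E\Big[\sum_{k<T}h_{X_k};\,T\le\tau\Big].
\end{aligned}
$$
The next lemma, proved in Appendix A.1, shows that the bias $B$ is positive at every angle and for every starting state.

**Lemma 1** *There are $M,\tau^*,C_0,C$, depending only on $\kappa$, such that the following hold for all $\varphi$ and $i$. For $\tau\ge1$,*
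$$
C^{-1}\rho^\tau\le p\le C\tau\rho^\tau. \tag{2}
$$
*For $\tau\ge\tau^*$,*
$$
1\le\bar T\le C,\qquad|\bar G|\le C_0\bar T,\qquad p\le B\le Cp,\qquad|B^\circ|\le\frac{B}{4C_0}. \tag{3}
$$

We can attach any objective to this ring. Let the angle be a function $\varphi(\theta)$, and take $g_j(\theta)=f(\theta)+h_j(\varphi(\theta))$. Then $\lambda=f$, the tail exponent is $\kappa$, and
$$
E[r_{m+1}-r_m\mid\mathcal F_m]=\gamma_m\big(\bar T\nabla f+v\nabla\varphi,\ \ \eta(\bar Td+B^\circ)\big),\qquad v=B+\bar Gd. \tag{4}
$$

This suggests where convergence should fail. A bias of size $B$ can push the parameter down a slope of order $B$. Losing one unit of reward then takes total stepsize of order $B^{-2}$, or roughly $e^{2\kappa\tau}$. The threshold must increase before that much stepsize has accumulated.

## 4 Main Results

Let $\Gamma$ be the piecewise linear interpolation of $\Gamma(m)=\sum_{k<m}\gamma_k$. For nonincreasing stepsizes, $\Gamma$ is concave and $\Gamma(0)=0$. Define
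$$
\nu(k)=\#\{n:u_n\le k\},\qquad I(\kappa)=\limsup_{k\to\infty}\frac1k\log\Gamma\big(\nu(k)e^{\kappa k}\big).
$$

**Theorem 1** *Let $\kappa>0$, and consider Algorithm 1 with nonincreasing stepsizes, any $\eta>0$, any initial condition and any rule for choosing $i^*$.*

*(a) If $I(\kappa)<2\kappa$, the run converges almost surely for every model that satisfies Assumptions 1–3 and has tail exponent at least $\kappa$.*

*(b) There is a $C^\infty$ model with $K=2$, depending only on $\kappa$, that satisfies Assumptions 1–4, has tail exponent $\kappa$, and has the following property. Whenever $I(\kappa)>2\kappa$, almost surely*
$$
\liminf_m\lambda(\theta_m)=\min\lambda=-1,\quad\ \limsup_m\lambda(\theta_m)=\max\lambda=0,\quad\ \limsup_m\|\nabla\lambda(\theta_m)\|\ge1. \tag{5}
$$

**Corollary 1** *For nonincreasing stepsizes, Algorithm 1 converges almost surely for every model satisfying Assumptions 1–4 if and only if $u_n/\log\Gamma(n)\to\infty$.*

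**Corollary 2** *In each case below, the conclusion of Theorem 1(a) holds if $c>c^*$, and the model of Theorem 1(b) satisfies (5) almost surely if $c<c^*$.*

| $\gamma_m$ | $c$ | $c^*$ |
|---|---|---|
| $a/(b+m)$ | $\liminf u_n/\log\log n$ | $\dfrac1{2\kappa}$ |
| $a/(b+m)^\alpha$, $\frac12<\alpha<1$ | $\liminf u_n/\log n$ | $\dfrac{1-\alpha}{(1+\alpha)\kappa}$ |

The iterates in Theorem 1(b) are unbounded. The next result, proved in Appendix B, shows that the same constant is needed for bounded runs.

**Theorem 2** *Fix $\kappa,\eta>0$, an integer $k\ge2$ and $0<c<1/(2\kappa)$. There is a $C^k$ model with tail exponent $\kappa$, satisfying Assumptions 1–4, with the following property. Run Algorithm 1, under any rule for $i^*$, with*
$$
\gamma_m=\frac1{n_0+m},\qquad u_n=\lceil c\log\log(n_0+n)\rceil,
$$
*from a suitable initial condition depending on $n_0$. With probability tending to one as $n_0\to\infty$, the iterates remain in a fixed compact set, $\lambda(\theta_m)$ has no limit, and $\limsup_m\|\nabla\lambda(\theta_m)\|>0$.*

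Theorem 1 rests on two statements about individual sample paths, proved in Appendices A.2 and A.3.

**Proposition 1** *Let Assumptions 1–3 hold and let $0<q<2$. The run converges almost surely on the event $\sum_m\gamma_mp_m^q<\infty$.*

**Proposition 2** *There is a $C^\infty$ model with $K=2$, built from the ring of Section 3, depending only on $\kappa$ and satisfying Assumptions 1–4, for which (5) holds almost surely on the event*
$$
\tau_m\to\infty,\qquad\limsup_m\ \Gamma(m)^{-1/2}\sum_{n<m}\gamma_ne^{-\kappa\tau_n}=\infty. \tag{6}
$$

**Proof of Theorem 1.** (a) Choose $\kappa'<\kappa$ and $\beta$ with $I(\kappa)<\beta<2\kappa'$. Choose $C\ge1$ such that $P_{\theta,i}(T>k)\le Ce^{-\kappa'k}$ for all $\theta,i,k$. Let $\mathcal M_k=\{m:p_m>Ce^{-\kappa'k}\}$, so that $\mathcal M_0$ is empty.

If $m\in\mathcal M_k$, then $\tau_m<k$ and hence $N_m<\nu(k)$. At most $\nu(k)$ cycles are broken while $N_m<\nu(k)$, so
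$$
E\sum_mp_m\mathbf 1_{\{N_m<\nu(k)\}}\le\nu(k).
$$
Thus $E|\mathcal M_k|\le\nu(k)e^{\kappa k}$. Monotonicity of the stepsizes and Jensen's inequality give
$$
E\sum_{m\in\mathcal M_k}\gamma_m\le E\,\Gamma(|\mathcal M_k|)\le\Gamma\big(\nu(k)e^{\kappa k}\big)=O(e^{\beta k}). \tag{7}
$$
On $\mathcal M_k\setminus\mathcal M_{k-1}$ we have $p_m\le Ce^{-\kappa'(k-1)}$. Summing over $k$ shows that $E\sum\gamma_mp_m^q<\infty$ for $\beta/\kappa'<q<2$, and Proposition 1 applies.

(b) We verify (6). By (2) and the conditional Borel–Cantelli lemma, infinitely many cycles are broken, so $\tau_m\to\infty$.

For some $\epsilon>0$, infinitely many $k$ satisfy $\Gamma(\nu(k)e^{\kappa k})\ge e^{(2\kappa+\epsilon)k}$. For each such $k$, choose a value $j\le k$ that occurs at least $\nu(k)/k$ times in the schedule, and put $J=\nu(k)e^{\kappa j}/k^4$. By (2), the expected number of breaks among the first $\lfloor J\rfloor$ cycles with threshold $j$ is at most $C\nu(k)/k^3$. Leaving that threshold requires at least $\nu(k)/k$ breaks. The probability that it is used for at most $J$ cycles is therefore at most $C/k^2$. Almost surely, it is used for more than $J$ cycles for all but finitely many of these $k$.

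Let $m>J$ be the first iteration with threshold above $j$. By concavity,
$$
\frac1{\Gamma(m)}\Big(\sum_{n<m}\gamma_ne^{-\kappa\tau_n}\Big)^2\ge\Gamma(J)e^{-2\kappa j}\ge k^{-4}e^{-\kappa(k-j)}e^{(2\kappa+\epsilon)k-2\kappa j}\ge k^{-4}e^{\epsilon k}.
$$
This proves (6). ∎

**Proof of the corollaries.** We have $\nu(u_n)\ge n+1$ and $u_{\nu(k)-1}\le k$. Hence
$$
\limsup_k\frac{\psi(\nu(k))}k=\limsup_n\frac{\psi(n)}{u_n}
$$
for each of $\psi=\log\Gamma$, $\log$ and $\log\log$. In particular, $I(0)=0$ exactly when $u_n/\log\Gamma(n)\to\infty$.

Concavity gives $I(0)\le I(\kappa)\le I(0)+\kappa$. If $I(0)=0$, part (a) applies for every $\kappa$. Otherwise, part (b) applies for small $\kappa$. In the two cases of Corollary 2, $I(\kappa)$ equals $1/c$ and $(1-\alpha)(\kappa+1/c)$, respectively. ∎

## 5 Discussion and Conclusions

For the stepsizes of [5], any schedule with $u_n/\log\log n\to\infty$ preserves the convergence guarantee, and no other schedule does. A better rule for selecting $i^*$ cannot relax this requirement. For a prescribed tail exponent, we have not decided the boundary case $I(\kappa)=2\kappa$.

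For stepsizes that are not monotone, the Cauchy–Schwarz inequality gives (7) with a multiple of $\sqrt x$ in place of $\Gamma(x)$. The condition $u_n/\log n\to\infty$ is then sufficient. This includes the extension of the rule $\tau\leftarrow\tau+1$ to general stepsizes anticipated in [5].

The finite smoothness in Theorem 2 is unavoidable, by the argument of [3, 15]. Suppose that $\lambda$ is of class $C^K$, the iterates are bounded and $p_m\to0$. By Lemma 3 below, a function $V$ that equals $\lambda$ when $d=0$ has drift at least $c(\|\nabla\lambda\|^2+d^2)-o(1)$. The critical values of $\lambda$ on a compact set form a compact null set, by Sard's theorem. Any closed interval avoiding them is crossed downward by $V(r_m)$ only finitely often, so $V(r_m)$ converges. If $\|\nabla\lambda\|+|d|$ did not tend to zero, the intervals constructed at the end of Appendix A.2 would each raise $V$ by a fixed amount. Hence the run converges.

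## A Proofs of the Intermediate Results

### A.1 Proof of Lemma 1

A cycle with $T>1$ leaves $i$ at once and tours the ring. Given that it does so, $T=1+\sum_{j\ne i}D_j$, where the sojourn times are independent and $P(D_j=n)=(1-\rho_j)\rho_j^{n-1}$.

Let $D_*$ be the sum of the one or two slow sojourns, and let $Q=T-D_*$. The tail $P(D_*>\tau)$ equals $\rho^\tau$ or $\rho^{\tau-1}(\rho+\tau(1-\rho))$. In either case, for each $n\ge0$,
$$
1\le\frac{P(D_*>\tau-n)}{P(D_*>\tau)}\le\rho^{-n},
$$
and the ratio tends to $\rho^{-n}$ as $\tau\to\infty$. Since $E\rho^{-Q}$ is uniformly bounded, (2) follows.

Conditioning on $T>\tau$ weights the law of the fast sojourns by this ratio at $n=Q$. They therefore converge to independent geometric variables with holding probabilities $\rho_j/\rho$. By dominated convergence, all their joint moments converge, uniformly in $\varphi$. Write $E^*$ for the limiting expectation. For a fast state, direct calculation gives
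$$
\mu_j:=E^*D_j=\frac{\rho}{\rho-\rho_j},\qquad h_j\mu_j=H_j,\qquad\frac{\rho_j'}{\rho_j}E^*\binom{D_j}2=\mu_j'.
$$
The total score of the transitions made from $j$ has mean
$$
(\mu_j-1)\frac{\rho_j'}{\rho_j}-\frac{\rho_j'}{1-\rho_j}=-(\log\sigma_j)'.
$$
Slow states contribute neither reward nor score. The mean score on entering $j$ is thus
$$
\bar Z_j=(\log(1-\rho_i))'-\sum_l(\log\sigma_l)',
$$
where $l$ runs over the fast states strictly between $i$ and $j$. The product of the $\sigma_l$ over a block is constant, so $\bar Z_j$ is bounded independently of $M$.

The sojourn at a fast state $j\ne i$ contributes $H_j\bar Z_j+h_j\mu_j'+h_j'\mu_j=H_j\bar Z_j+H_j'$ to $E^*U$. The $H_j$ sum to zero over a block. Each block not containing $i$ therefore contributes
$$
-(\log\sigma_1)'\cos\varphi-(\log\sigma_3)'\sin\varphi=-\frac{\cos^2\varphi}{2+\sin\varphi}-\frac{\sin^2\varphi}{2-\cos\varphi}\le-\frac13.
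$$
Consequently $E^*U\le-M/3+C_1$, with $C_1$ independent of $M$. Also, $E^*\sum_{k<T}h_{X_k}$ equals $h_i-H_i$ if $i$ is fast and zero otherwise, so its absolute value is at most one.

The ring has average reward zero. Equation (1) with $\tilde\lambda=0$ gives $EU=E\sum_{k<T}h_{X_k}=0$. Hence, uniformly as $\tau\to\infty$,
$$
B/p\to-E^*U\ge M/3-C_1,\qquad|B^\circ|/p\le1+o(1).
$$
Finally, $\bar T\to E[T]$ and $\bar G\to(E[T])'$ uniformly. Here $E[T]=(1-\rho_i)\sum_j(1-\rho_j)^{-1}$ is uniformly larger than one, and its logarithmic derivative is bounded independently of $M$. Choose $C_0$ larger than that bound, then $M$ large, and then $\tau^*$ large. ∎

### A.2 Proof of Proposition 1

In this subsection and the next, constants may depend on the sample path. Let $\bar Y_m=\gamma_m^{-1}E[r_{m+1}-r_m\mid\mathcal F_m]$. We call $\nabla\phi(r_m)\cdot\bar Y_m$ the *drift* of a function $\phi$. The following expansion is as in [9].

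**Lemma 2** *Almost surely, $\tilde\lambda_m$ and $\bar Y_m$ are bounded and $r_{m+1}-r_m\to0$. If $\nabla\phi$ is bounded and Lipschitz on each set $\{|\tilde\lambda|\le c\}$, then*
$$
\phi(r_{m+1})-\phi(r_m)=\gamma_m\nabla\phi(r_m)\cdot\bar Y_m+\varepsilon_m+\varepsilon_m',
$$
*where the $\varepsilon_m$ are martingale differences, and $\sum E[\varepsilon_m^2\mid\mathcal F_m]$ and $\sum|\varepsilon_m'|$ are almost surely finite. In particular, $\sum\varepsilon_m$ converges.*

**Proof.** The series $\sum\gamma_m^2T_m^4$ has finite expectation, so eventually $\eta\gamma_mT_m\le1$. From then on, $\tilde\lambda_{m+1}$ is a convex combination of $\tilde\lambda_m$ and rewards, and hence is bounded. The other claims follow from $\|Y_m\|\le C(1+|\tilde\lambda_m|)T_m^2$, Taylor's formula and martingale convergence. ∎

Choose $L\ge1$ with $\|G\|\le L$, put $\beta=4L^2/\eta$, and define
$$
V(r)=\tilde\lambda+(1-e^{-\beta d})/\beta.
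$$

**Lemma 3** *Let $0<q<2$. Consider the event that $\sum\gamma_m\mathbf 1_{\{p_m>\epsilon\}}<\infty$ for every $\epsilon>0$. Almost surely on this event, there are $c,C>0$ such that the drift of $V$ is eventually at least*
$$
c\big(\|\nabla\lambda(\theta_m)\|^2+d_m^2\big)-Cp_m^q.
$$

**Proof.** By (1), $\bar Y_m=(A\nabla\lambda+Gd+b_1,\ \eta Ad+b_2)$ with $A\ge1$. By Hölder's inequality,
$$
b:=\|b_1\|+|b_2|\le CE[T_m^2;T_m>\tau_m\mid\mathcal F_m]\le Cp_m^{q/2}.
$$

We first show that $\liminf d_m\ge0$. Completing the square in $\nabla\lambda$ bounds the drift of $d$ below by
$$
-\eta Ad-L^2d^2/2-b^2/2-b.
$$
Let $0<2\delta\le\eta/L^2$. When $-2\delta\le d\le-\delta$, this bound is positive unless $p_m$ exceeds some fixed $\epsilon>0$. The exceptional iterations have finite total stepsize. By Lemma 2, $d_m$ crosses $[-2\delta,-\delta]$ downward only finitely often.

Nor can $d_m\le-\delta$ hold for all large $m$. The drift of $\tilde\lambda$ would then be at most $-\eta\delta/2$ outside a set of finite total stepsize, contradicting boundedness. Thus $\liminf d_m\ge-2\delta$ for every small $\delta$.

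The drift of $V$ equals
$$
e^{-\beta d}\Big[A\|\nabla\lambda\|^2+(Gd+b_1)\cdot\nabla\lambda+(e^{\beta d}-1)(\eta Ad+b_2)\Big].
$$
Eventually $-1/\beta\le d\le C$. In this range $(e^{\beta d}-1)d\ge\beta d^2/2$ and $|e^{\beta d}-1|\le C|d|$. The bracket is therefore at least
$$
\tfrac12\|\nabla\lambda\|^2+L^2d^2-b^2-C|d|b\ \ge\ \tfrac12\big(\|\nabla\lambda\|^2+d^2\big)-C'b^2.
$$
Since $e^{-\beta d}$ is bounded above and away from zero, the result follows. ∎

Suppose now that $\sum\gamma_mp_m^q<\infty$. Since $V(r_m)$ is bounded, Lemmas 2 and 3 show that it converges and that $\sum\gamma_m(\|\nabla\lambda(\theta_m)\|^2+d_m^2)<\infty$.

The function $\|\nabla\lambda\|+|d|$ is Lipschitz in $r$. Moreover,
$$
\|r_n-r_m\|\le C(\Gamma(n)-\Gamma(m))+o(1)
$$
as $m\to\infty$, uniformly in $n\ge m$. If this function exceeded some $\delta>0$ infinitely often, it would exceed $\delta/2$ on infinitely many disjoint intervals, each with total stepsize bounded away from zero. This contradicts summability. Hence $\nabla\lambda(\theta_m)\to0$ and $d_m\to0$, and $\lambda(\theta_m)=V(r_m)+o(1)$ converges. ∎

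### A.3 Proof of Proposition 2

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\theta=(x,y)$, take $\varphi=x+y$ and
$$
f(x,y)=-\Psi(x)\,\chi(3-y/x),\qquad\Psi(x)=\sum_{k\ge1}\chi(4^{-k}x-1)\,\chi(3\cdot4^k+1-x),
$$
with $f=0$ for $x\le4$. Where $y\le2x$, this is a sequence of valleys of depth one. They are entered by increasingly gentle slopes and left by a slope of fixed shape.

All derivatives of $f$ are bounded, and $\Psi'(x)\le C/x$ for $x>0$. The gradient vanishes unless $x\ge4$ and $y-x\le2x$. Differentiation therefore gives
$$
f_y\ge0,\qquad(y-x)^+(f_y-f_x)\le C. \tag{8}
$$
We work on the event (6), where (3) eventually applies. Put $A_m=\sum_{n<m}\gamma_nB_n$. By (2), (3) and (6), $A_m\to\infty$ and $\limsup A_m/\sqrt{\Gamma(m)}=\infty$.

*Step 1: the iterates stay low enough to meet the valleys.* By (4), the drift of $y-x$ is $\bar T(f_y-f_x)$. Adding the tail of its convergent noise series gives a sequence $z_m=y_m-x_m+o(1)$ with increments $\gamma_m\bar T(f_y-f_x)$. By (8), $(z_{m+1}^+)^2-(z_m^+)^2\le C\gamma_m$. Thus, for large $m$,
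$$
\max_{n\le m}\,(y_n-x_n)\le C\sqrt{\Gamma(m)}. \tag{9}
$$

*Step 2: the term $\bar Gd$ cannot cancel the bias.* Let $D_m$ be the drift of $f$. By (4), $|D_m|\le C(\|\nabla f(\theta_m)\|^2+d_m^2+B_m^2)$. Summing Lemma 3 with $q=3/2$, and using $p_m^{3/2}=o(B_m)$, we obtain $\sum_{n<m}\gamma_n|D_n|=o(A_m)$. Lemma 2 gives
$$
d_{m+1}=(1-\eta\gamma_m\bar T_m)d_m+\gamma_m(D_m-\eta B_m^\circ)+\varepsilon_m+\varepsilon_m'.
$$
Define $\hat d_0=0$ and $\hat d_{m+1}=(1-\eta\gamma_m\bar T_m)\hat d_m+\varepsilon_m$. For large $m$,
$$
E[\hat d_{m+1}^2\mid\mathcal F_m]\le\hat d_m^2-\eta\gamma_m\bar T_m\hat d_m^2+E[\varepsilon_m^2\mid\mathcal F_m].
$$
The last terms are almost surely summable, so the Robbins–Siegmund theorem [13] gives $\sum\gamma_m\bar T_m\hat d_m^2<\infty$. By Cauchy–Schwarz, $\sum_{n<m}\gamma_n\bar T_n|\hat d_n|\le C\sqrt{\Gamma(m)}$.

Subtracting the two recursions, taking absolute values and summing yields
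$$
\sum_{n<m}\gamma_n\bar T_n|d_n-\hat d_n|\le\sum_{n<m}\gamma_n|B_n^\circ|+o(A_m).
$$
With (3), these estimates imply
$$
\sum_{n<m}\gamma_n|\bar G_nd_n|\le\big(\tfrac14+o(1)\big)A_m+C\sqrt{\Gamma(m)}.
$$

*Step 3: infinitely many valleys are crossed at full depth.* Since $f_y\ge0$, Step 2 and (4) give $y_m\ge A_m/2-C\sqrt{\Gamma(m)}$ for large $m$. By (9), $x_m/\sqrt{\Gamma(m)}\to\infty$ along a subsequence.

For large $m$ in this subsequence, choose $k$ with $4^{k+1}\le x_m<4^{k+2}$. Then $y_n-x_n\le4^k$ for all $n\le m$. By time $m$, the sequence $x_n$ has crossed $[4^k,4^{k+1}]$, with steps that tend to zero as $k\to\infty$. During this crossing $y_n\le2x_n$, so $f=-\Psi$ and $\nabla f=(-\Psi',0)$. The crossing includes points with $f=-1$, points with $f=0$, and points with $\|\nabla f\|\ge\max\chi'-o(1)$. Since $\max\chi'\ge1$, (5) follows. ∎

## B A Counterexample with Bounded Iterates

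We now prove Theorem 2. The bias will turn two coordinates around a circle. A weak term in the objective makes the other coordinates follow a bounded curve as the angle advances. This curve repeatedly descends near an arc of critical points, and the lost reward is regained on a steep slope.

Choose an integer $\ell\ge k$ so large that $\delta=1/(\ell+1)$ satisfies
$$
(k+1)\delta<c\kappa<(1-\delta)/2. \tag{10}
$$
Let $\chi$ be as in Appendix A.3. Constants in this appendix are deterministic and do not depend on $n_0$.

### B.1 The Model

By Assouad's theorem [2], the interval $[0,1]$ with metric $|u-u'|^\delta$ has a bi-Lipschitz embedding $\iota$ into a Euclidean space. On its image $\mathcal A$, the function $W(\iota(u))=u$ satisfies $|W(x)-W(x')|\le C\|x-x'\|^{\ell+1}$.

Whitney's extension theorem [14, Chapter VI, Theorem 4] extends such a function to the whole space. The extension has bounded derivatives of orders $0,\dots,\ell$, those of order $\ell$ are Lipschitz, and those of orders $1,\dots,\ell$ vanish on $\mathcal A$. Thus
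$$
\|\nabla W(x)\|\le C\operatorname{dist}(x,\mathcal A)^\ell. \tag{11}
$$
Let $\bar\chi$ be smooth and $2\pi$-periodic, with $\bar\chi(\varphi)=\chi(\varphi-3)$ on $[0,6]$. For a scalar $y$, put
$$
\Phi(\varphi,x,y)=(1-\chi(y))W(x)+\chi(y)\bar\chi(\varphi).
$$
Let $s_j=2\pi2^j$ for $j\ge1$. Define a curve $(x(s),y(s))$ on each stage $[s_j,s_{j+1}]$ as follows.

| $s-s_j$ | $x(s)$ | $y(s)$ |
|---|---|---|
| $[0,1]$ | $\iota(0)$ | moves from $0$ to $1$ |
| $[1,2]$ | moves from $\iota(0)$ to $\iota(1)$ | $1$ |
| $[2,5]$ | $\iota(1)$ | $1$ |
| $[5,6]$ | $\iota(1)$ | moves from $1$ to $0$ |
| $[6,s_j]$ | visits $\iota(1-i2^{-j})$, $i=0,\dots,2^j$, at equal intervals | $0$ |

Each move follows a straight segment and is timed by a rescaled copy of $\chi$. Each lasts at least one unit, so the curve has bounded derivatives of every order.

We add coordinates to separate points of the curve that have the same angle. Let $\psi(s)=\sum_{n\ge0}\chi(s-2\pi n)$. For $s\ge s_1$ we have $\psi(s)\asymp s$ and $\psi(s+2\pi)=\psi(s)+1$. Choose $\omega\in[0,1]^{\ell+2}$ and $c_0>0$ with
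$$
\max_l\operatorname{dist}(n\omega_l,\mathbb Z)\ge c_0n^{-\delta}\qquad(n\ge1).
$$
Such an $\omega$ exists for small $c_0$, because the excluded set has measure at most $\sum_n(2c_0n^{-\delta})^{\ell+2}<1$. Identifying $\mathbb C$ with $\mathbb R^2$, define the bounded curve
$$
\zeta(s)=\Big(x(s),\ y(s),\ \big(e^{2\pi\mathrm i\psi(s)\omega_l}\big)_{l\le\ell+2},\ \psi(s)^{-\delta}\Big).
$$
For a sufficiently small $c_1>0$ and $w(s)=c_1s^{-\delta}$,
$$
\|\zeta(s+2\pi n)-\zeta(s)\|\ge3w(s)\qquad(s\ge s_1,\ n\ge1). \tag{12}
$$
The circle coordinates give this for $n\le\psi(s)$, and the last coordinate gives it for $n>\psi(s)$. We call the intervals $[s_j+3,s_j+4]$ *cliffs*. The curve $\zeta$ is constant within distance one of each cliff.

For $z=(x,y,\dots)$ in the ambient space of $\zeta$, define
$$
\Xi(s,z)=-\tfrac12w(s)^k\|z-\zeta(s)\|^2\ \chi\Big(2-\frac{\|z-\zeta(s)\|^2}{w(s)^2}\Big)\chi(s-s_1),
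$$
with $\Xi=0$ for $s\le s_1$. Its derivatives of order at most $k$ are $O(w(s)^2)$. By (12), the terms of $\sum_{n\in\mathbb Z}\Xi(\varphi+2\pi n,z)$ have disjoint supports. This sum is therefore $C^k$, with bounded derivatives up to order $k$, and it is periodic in $\varphi$.

The parameter is $\theta=(R\cos\varphi,R\sin\varphi,z)$, and the objective is
$$
f(\theta)=\epsilon\,\chi(4R-1)\Big[\Phi(\varphi,x,y)+\sum_{n\in\mathbb Z}\Xi(\varphi+2\pi n,z)\Big].
$$
The constant $\epsilon>0$ is fixed in Step 1 below. In the table of Section 3, multiply $\cos\varphi$ and $\sin\varphi$ by $\chi(4R-1)$. This preserves the zero average reward of the ring and the bound (2). We obtain a $C^k$ model satisfying Assumptions 1–4, with $\lambda=f$ and tail exponent $\kappa$. Equations (3) and (4) hold for $R>1/2$.

Write $\xi=z-\zeta(s)$ and $\mu=\epsilon w(s)^k$. If $R>1/2$, $\varphi\equiv s\pmod{2\pi}$, $s\in[s_j,s_{j+1}]$ is large and $\|\xi\|\le w(s)$, then
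$$
\nabla_zf=-\mu\xi+O(s^{\delta-1}),\qquad\partial_\varphi f=\epsilon\chi'(s-s_j-3)+\mu\,\xi\cdot\zeta'+O(s^{\delta-1}). \tag{13}
$$
The terms involving $\mu$ come from $\Xi$. To check the contribution of $\Phi$, note that $w^\ell\asymp s^{\delta-1}$ and consider the value of $s-s_j$.

- On $[0,1]$ and $[5,6]$, the function $\bar\chi$ is constant and equals $W(x(s))$, and (11) applies.
- On $[1,5]$, both $1-\chi(y)$ and $\chi'(y)$ are $O(w^\ell)$.
- On the rest of the stage, $\chi(y)$ and $\chi'(y)$ are $O(w^\ell)$, and $\operatorname{dist}(x,\mathcal A)=O(w)$.

### B.2 Reduction to Differential Equations

Put $t_m=\log n_0+\Gamma(m)=\log(n_0+m)+O(1)$. Let $s_j$ be the first stage endpoint above $3\sqrt{t_0}$. Start from $R=1$, $\varphi=0$, $z=\zeta(s_j)$ and $\tilde\lambda_0=f(\theta_0)$. For large $n_0$ we always have $\tau_m\ge\tau^*$ and $\eta\gamma_m\tau_m\le1$. In particular, $\tilde\lambda_m$ has a deterministic bound.

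Let $\varepsilon_m=r_{m+1}-r_m-\gamma_m\bar Y_m$. The martingale $\sum(n_0+m)^{1/4}\varepsilon_m$ has total variance $O(n_0^{-1/2})$. Doob's inequality and summation by parts show that, with probability tending to one,
$$
\Big\|\sum_{n\ge m}\varepsilon_n\Big\|\le(n_0+m)^{-1/4}\qquad\text{for all }m.
$$
Since $\tau_m\le u_m$, (2) gives $p_m\ge C^{-1}(\log(n_0+m))^{-1/2}$. By Azuma's inequality, $P(N_m<\sqrt m)\le\exp(-m/(C\log m))$ for $m\ge n_0$. With probability tending to one, therefore, $n_0+N_m\ge\sqrt{n_0+m}$ for all $m$. This implies $\tau_m=c\log t_m+O(1)$. We work on the intersection of these two events.

Interpolate $r_m+\sum_{n\ge m}\varepsilon_n$ linearly at the times $t_m$. The resulting path is within $O(e^{-t/4})$ of the iterates. Regard $\bar T,\bar G,B,B^\circ$ as step functions of $t$, and evaluate $f$, $d$ and $v=B+\bar Gd$ along the path. By (2)–(4),
$$
C^{-1}t^{-c\kappa}\le B\le Ct^{-c\kappa}\log t, \tag{14}
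$$
$$
\dot\theta=\bar T\nabla f+v\nabla\varphi+O(e^{-t/4}),\qquad\dot d=\dot f-\eta(\bar Td+B^\circ)+O(e^{-t/4}). \tag{15}
$$
These relations hold while $R\ge3/4$. They imply $\dot R=O(e^{-t/4})$, so for large $n_0$ they hold forever. Moreover, $R^2=\Lambda+O(e^{-t/4})$ for a number $\Lambda=1+o(1)$. Here and below, $o(\cdot)$ is uniform in $t\ge t_0$ as $n_0\to\infty$.

### B.3 Proof of Theorem 2

Let $s(t)$ be the continuous lift of the angle that starts next to $s_j$. Let $t^*$ be the first time at which $\|\xi\|=w(s)$ or $s=\sqrt t$. We show that $t^*=\infty$.

The speed is bounded, so $\sqrt t\le s\le Ct$ up to time $t^*$. By (10) and (14),
$$
s^{\delta-1}=o(B),\qquad B=o(\mu w),\qquad\mu w=O(t^{-\delta}).
$$
Writing $\Delta(s)\ge0$ for the first term of $\partial_\varphi f$ in (13), we obtain
$$
\Lambda\dot s=\bar T\big(\Delta+\mu\,\xi\cdot\zeta'\big)+v+o(B),\qquad\dot z=-\bar T\mu\xi+o(B). \tag{16}
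$$
The function $\Delta$ vanishes off the cliffs, while $\zeta'$ and $\zeta''$ vanish on them.

*Step 1: an integral bound on $\bar Gd$.* In this step, $C$ does not depend on $\epsilon$. By (15), $\tilde\lambda$ stays within $o(1)$ of the range of $f$. Hence $|d|,|v|\le C\epsilon$ for large $n_0$. Also $\dot f\ge-v^2-O(e^{-t/4})$, since $\bar T\ge1$ and $\|\nabla\varphi\|\le2$. On any bounded time interval $J$, it follows that $\int_J|\dot f|\le C\epsilon(1+\int_J|v|)$.

Integrating the equation for $|d|$ given by (15), and using (3), yields
$$
\int_J|\bar Gd|\le\frac14\int_JB+C\epsilon\Big(1+\int_J|v|\Big).
$$
Fix $\epsilon$ so that $C\epsilon\le1/6$. Since $|v|\le B+|\bar Gd|$, we conclude that
$$
\int_J|\bar Gd|\le\frac12\int_JB+\frac14. \tag{17}
$$

*Step 2: $v=o(\mu w)$ at any time $t\le t^*$ at which $s(t)$ is at distance at least one from the cliffs.* Let $J=[t-(\log t)^2,t]\cap[t_0,\infty)$. Off the cliffs, $|\dot s|\le2|v|+O(t^{-\delta})$. By (17), the distance traveled off the cliffs during $J$ is at most $1/2+o(1)$. Thus no cliff is visited during $J$, and $\mu w$ varies there only by a factor $1+o(1)$.

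On $J$, (13) gives $\|\nabla f\|=O(\mu w)$. Then (15) gives
$$
\frac{\mathrm d}{\mathrm dt}|d|\le-\frac\eta2|d|+o(\mu w).
$$
Either $J$ has length $(\log t)^2$, or it begins at $t_0$, where $d=O(e^{-t_0/4})$. In both cases $d(t)=o(\mu w)$, which proves the claim.

*Step 3: the path stays near $\zeta$.* Since $\dot\xi=\dot z-\zeta'\dot s$, (16) implies
$$
\xi\cdot\dot\xi\le-\mu\|\xi\|^2+C\|\xi\|\big(\|\zeta'\|\,|v|+B\big). \tag{18}
$$
By Step 2, the expression in parentheses is always $o(\mu w)$. The time derivative of $w(s)$ is $O(1/s)=o(\mu w)$. Therefore $\|\xi\|-w$ decreases whenever $w/2\le\|\xi\|\le w$. Initially $\|\xi\|<w/2$, so $\|\xi\|=w$ cannot occur at $t^*$.

*Step 4: the angle keeps advancing.* For a constant $C_2$, let
$$
\Theta=\int_{s_1}^s\big(\Lambda+\|\zeta'(u)\|^2\big)\,\mathrm du+\zeta'\cdot\xi-C_2\|\xi\|^2.
$$
Then
$$
\dot\Theta=(\Lambda\dot s+\zeta'\cdot\dot z)+(\zeta''\cdot\xi)\dot s-2C_2\,\xi\cdot\dot\xi.
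$$
By (16), the first term equals $\bar T\Delta+v+o(B)$. The second is at most $C\|\xi\|(\mu\|\xi\|+|v|+B)$ in absolute value. For large $C_2$, (18) and $\|\xi\|=o(1)$ now give $\dot\Theta\ge v-o(|v|+B)$. By (17),
$$
\Theta(t)-\Theta(t_0)\ge\frac14\int_{t_0}^tB-1.
$$
The integrand in the definition of $\Theta$ lies between $1/2$ and $C$, and the other two terms are $o(1)$. Using (14) and $c\kappa<1/2$, we find that for large $n_0$,
$$
s(t)\ge s(t_0)-3+C^{-1}\int_{t_0}^tB\ \ge\ s(t_0)-3+\sqrt t-\sqrt{t_0}\ >\ \sqrt t.
$$

Neither stopping condition can occur, so $t^*=\infty$. The path stays in a fixed compact set and crosses every subsequent cliff. Along these crossings, up to errors that tend to zero, $f$ rises from $0$ to $\epsilon$ and $\partial_\varphi f$ attains $\epsilon\max\chi'$. The iterates are within $O(e^{-t/4})$ of the path, so $\lambda(\theta_m)$ has no limit and $\limsup_m\|\nabla\lambda(\theta_m)\|>0$. ∎
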